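\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Nearest Neighbors from Near-Linearly Many Comparisons]
{K-Nearest Neighbor Approximation from Near-Linearly Many Comparisons:
Low Rank and Bounded Precision Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose each of $n$ points ranks the others by dissimilarity, and we may only ask which of two points a third one prefers. Known near-linear bounds on the number of comparisons needed to find nearest neighbors involve growth constants that are typically exponential in the dimension. We prove a bound polynomial in the dimension, for worst-case data. If the unknown dissimilarity matrix has rank at most $d$ and entries in $[-1,1]$, then an expected $n\cdot\mathrm{poly}(d,K,\log(n/\tau),1/\eta)$ comparisons produce an approximate $K$-nearest neighbor graph in which an expected fraction at least $1-\eta$ of the arcs are correct up to an additive error $\tau$ in dissimilarity. In particular, for any $n$ points with $D$ integer coordinates of $B$ bits, $n\cdot\mathrm{poly}(D,B,K,\log n)$ comparisons find on average $99\%$ of the true Euclidean neighbors, up to ties. Only comparisons are counted; the computation between them takes exponential time. Lower bounds for $K=1$ show that the dependence on dimension and on precision cannot be removed, and that finding every arc takes $\Omega(n^2)$ comparisons even when both are logarithmic.
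\end{abstract}

\maketitle

{\small \textbf{MSC class: } Primary: 68Q25; Secondary: 68Q32, 68W20, 52A40}

\vspace{.3in}
\begin{center}
\emph{A man is known by the company he keeps.}
\end{center}
\hspace{4in} --- Proverb
\vspace{.2in}

\section{$K$-Nearest Neighbor Approximation in High Dimension}

\subsection{Motivation}
Clustering, classification and dimension reduction often start from the $K$-nearest neighbor graph of $n$ data points. This graph depends only on the order in which each point ranks the others. Baron and Darling \cite{bd} therefore treat its approximation as a problem about a ranking oracle, which answers questions of the form ``does $x$ prefer $y$ to $z$?'' The aim is to ask far fewer than $n^2$ of them. They study nearest neighbor descent (NND), the friend-of-a-friend heuristic of Dong, Charikar and Li \cite{don}, and find that it does quadratic work on a generic metrizable ranking system.

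Their paper leaves a wide gap concerning dimension. Their analysis of a relative of NND, on the $D$-dimensional torus with the sup norm, requires $K>2^D$. In their experiments with Kullback--Leibler divergence \cite{bd,bd2}, $K>D$ was enough. Behind this gap lies a question about the oracle itself:
\begin{center}
\emph{Must the number of comparisons per point grow exponentially with the dimension?}
\end{center}
We answer it for worst-case data at bounded precision, when a small fraction of the arcs may be missed. The answer is no for Euclidean distance, for Kullback--Leibler divergence, and for every other dissimilarity whose matrix has rank polynomial in the dimension. It is yes for the sup norm.

\subsection{Growth conditions versus linear structure}
One line of work assumes that neighborhoods grow slowly. Goyal, Lifshits and Sch\"utze \cite{goy} introduced the disorder constant for this purpose. Lifshits and Zhang \cite{lif}, Tschopp et al.\ \cite{tsc}, Houle and Nett \cite{hou}, and Haghiri et al.\ \cite{hag} build search structures from $n\,\mathrm{polylog}\,n$ comparisons when the disorder constant or an expansion rate is bounded. These constants multiply the bounds, and they are exponential in the dimension even for uniformly distributed points.

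A second line uses linear structure. Jamieson and Nowak \cite{jn} asked how many adaptive comparisons determine an ordinal embedding in $\R^D$. Jain, Jamieson and Nowak \cite{jjn} bound the prediction error of an embedding fitted to about $Dn\log n$ random comparisons. Such a bound does not locate nearest neighbors. They take part in only a fraction $O(K/n)$ of all comparisons, so a good predictor may misplace every one of them. Anderton, Pavlu and Aslam \cite{and} remark that they know of no $K$-nearest neighbor algorithm using $O(nD\log n)$ comparisons. Adaptive matrix completion \cite{ks} needs numerical entries and an incoherence assumption.

The closest earlier work is by Kane, Lovett, Moran and Zhang \cite{klmz}. Given $n$ \emph{known} vectors with few bits each, they find the signs of an unknown linear functional on all of them, using a number of sign and comparison queries that is logarithmic in $n$. They also show that this fails in $\R^3$ at unbounded precision. In our problem none of the vectors is known, and even the full list of comparisons need not determine them.

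\subsection{Candidate halving}
Our main result, Theorem \ref{t:main}, applies to any bounded dissimilarity matrix of low rank. It assumes no growth condition, incoherence, triangle inequality, symmetry, or randomness of the data. Its cost depends only polylogarithmically on the numerical accuracy demanded. To our knowledge no subquadratic bound was available in this generality.

For Euclidean data with $D$ coordinates of $B$ bits, with $K=1$, and with the goal of finding $99\%$ of the arcs on average, we place the worst-case number of comparisons between
\[
\Omega\big(n\min\{DB/\log n,\ n\}\big)\qquad\text{and}\qquad nD^3B^2\,\mathrm{polylog}(nD).
\]
The lower bound requires $D$ and $B$ to exceed a constant multiple of $\log n$.

The algorithm keeps a set of candidate arcs and halves it in each round. Every point sorts a few \emph{landmarks}, drawn from among the best candidates of randomly chosen points. If the vectors of the landmarks were known, a few more comparisons per point would confine almost all arcs that matter to a small \emph{container}. We do not learn these vectors. We form the container for every possible guess of them, always from the same comparisons, and test the containers against a sample of the best arcs. With $s$ candidates per point, sampling one such arc costs about $s$ comparisons. Up to polynomial factors in the other parameters, a guess has only $n/s$ bits, so the test has near-linear cost in every round.

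Several ingredients are borrowed. Inference from consecutive differences in a sorted sample, together with an exchangeability argument, comes from \cite{klmz}; Section \ref{s:list} is a quantitative variant of it. The notion of a short fingerprint that determines a container comes from extremal combinatorics \cite{kw,bms,st}. The final test is an Occam's razor argument \cite{behw}, and we use barycentric spanners \cite{ak}.

Since the algorithm enumerates guesses, its running time is exponential. The results concern what the oracle reveals, and make no claim about the behavior of NND.

\subsection{Outline of the paper}
Section \ref{s:model} fixes the model and states the main theorem. Section \ref{s:examples} applies it to common dissimilarities. Section \ref{s:failure} proves the lower bounds. Section \ref{s:halving} describes candidate halving and proves the main theorem. Two standard estimates are kept in the Appendix.

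\section{Ranking Systems with Linear Structure}\label{s:model}

\subsection{Comparisons and recall}
We use the terminology of \cite{bd}, and write $[m]$ for $\{1,\dots,m\}$. A \emph{ranking system} on an $n$-element set $S$ gives each $x\in S$ a bijection $r_x:S\setminus\{x\}\to[n-1]$. The point $x$ \emph{prefers} $y$ to $z$ if $r_x(y)<r_x(z)$. A \emph{comparison} asks whether this holds, for three distinct points of our choice. An algorithm sees the points only as labels, and learns about them only through comparisons. It returns for each $x$ a set $F(x)\subseteq S\setminus\{x\}$ of $K$ \emph{friends}.

\begin{defn}
A real matrix $M=(M_{xy})_{x,y\in S}$ \emph{represents} a ranking system if $M_{xy}\le M_{xz}$ whenever $x$ prefers $y$ to $z$.
\end{defn}

Thus ties in $M$ may be broken arbitrarily, and $M$ need not be symmetric.

\begin{defn}
Let $\theta_x:=M_{xz}$, where $r_x(z)=K$. For $\tau\ge0$, the \emph{$\tau$-recall} of the friend sets is
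\[
\frac1{nK}\,\big|\{(x,y): y\in F(x),\ M_{xy}\le\theta_x+\tau\}\big|.
\]
\end{defn}

The $0$-recall is the fraction of returned arcs that belong to the $K$-nearest neighbor graph, up to ties. If distinct entries in each row of $M$ differ by more than $\tau$, then the $\tau$-recall equals the $0$-recall.

\subsection{Main result}

\begin{thm}[Near-linearly many comparisons suffice]\label{t:main}
Let $1\le K<n$, $d\ge1$ and $\tau,\eta\in(0,1)$, and put $L:=\ln(nd/\tau)$. There is a randomized algorithm, depending only on these parameters, with the following property. Suppose a ranking system on $n$ points is represented by a matrix $M$ that is entrywise within $\tau/(4n^2)$ of a matrix of rank at most $d$ with entries in $[-1,1]$. Then the expected $\tau$-recall of the algorithm is at least $1-\eta$, and its expected number of comparisons is
\begin{equation}\label{e:main}
O\big(n\,d^2(K+dL)\,L\,\eta^{-4}\log^5 n\big).
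\end{equation}
The implied constant is absolute.
\end{thm}

\textbf{Remark: } The bound holds for each individual ranking system; expectations refer only to the coins of the algorithm. For fixed $K$ and $\eta$, and $\tau$ any fixed negative power of $n$, it is $nd^3\,\mathrm{polylog}(nd)$.

\section{Examples}\label{s:examples}

Table \ref{t:examples} lists dissimilarities on vectors with $D$ coordinates, with the rank that enters Theorem \ref{t:main}.

\begin{table}[ht]
\caption{\textit{Matrix rank of some dissimilarities}}\label{t:examples}
\centering
\begin{tabular}{|l|c|}
\hline
Dissimilarity & Rank $d$\\ \hline
Squared Euclidean distance, Hamming distance & $D+2$\\ \hline
Negative inner product, negative cosine & $D$\\ \hline
Kullback--Leibler divergence & $D+1$\\ \hline
$\sum_i f(x_i,y_i)$, with $f$ analytic & $O(D\log(n/\tau))$\\ \hline
\end{tabular}
\end{table}

\subsection{Integer vectors}

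\begin{cor}\label{c:integer}
Let $S$ consist of $n$ vectors in $\Z^D$ with coordinates at most $2^B$ in absolute value. Rank them by Euclidean distance, by inner product, or (if they are nonzero) by cosine similarity, with ties broken arbitrarily. Then expected $0$-recall at least $1-\eta$ is attained within the bound \eqref{e:main}, with $d=D+2$ and $L=O(B+\log(nD))$.
\end{cor}

\begin{proof}
Put $H:=4D\cdot4^B$. In the first case take $M_{xy}:=(|x|^2+|y|^2-2\ip xy)/H$, and in the second $M_{xy}:=-\ip xy/H$. Distinct entries differ by at least $1/H$. In the third case take $M_{xy}:=-\ip xy/(|x||y|)$. The numbers $M_{xy}|M_{xy}|$ are rational with denominators at most $H^2$, and $c\mapsto c|c|$ is injective and $2$-Lipschitz on $[-1,1]$. So distinct entries differ by at least $1/(2H^4)$. In all cases apply Theorem \ref{t:main} with $\tau=1/(3H^4)$.
\end{proof}

Hamming distance is the special case $S\subseteq\{0,1\}^D$.

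\subsection{Real vectors}
Let $S\subset\R^D$, and let $\Delta$ be a known bound on the ratio of its largest to its smallest Euclidean distance. Let $0<\xi<1$. Take $M_{xy}:=|x-y|^2/\mathrm{diam}(S)^2$ and $\tau:=\xi/\Delta^2$. Then $L=O(\log(nD\Delta/\xi))$, and an expected fraction at least $1-\eta$ of the friends lie within $1+\xi$ times the true $K$th neighbor distance.

\subsection{Kullback--Leibler divergence}
Let $S$ consist of probability vectors with $D$ coordinates, each at least $2^{-B}$, where $B\ge1$. The divergence $\sum_i x_i\ln x_i-\sum_i x_i\ln y_i$ lies in $[0,B]$, and its matrix has rank at most $D+1$. Divide by $B$ and take $\tau:=\xi/B$. An expected fraction at least $1-\eta$ of the friends are then correct up to an additive error $\xi$ in divergence, with $L=O(\log(nDB/\xi))$.

\subsection{Analytic coordinatewise dissimilarities}
Fix a function $f$ that is real analytic on a neighborhood of $[0,1]^2$, with $|f|\le1/2$ on the square. For $S\subset[0,1]^D$ let $M_{xy}:=D^{-1}\sum_i f(x_i,y_i)$. By Bernstein's theorem, truncating the Chebyshev expansion of $f$ in its second variable at degree $p$ gives a uniform error that is exponentially small in $p$. The truncated matrix has rank at most $D(p+1)$. So Theorem \ref{t:main} applies with $d=O(D\log(n/\tau))$, the constant depending on $f$.

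\section{Failure When a Hypothesis Is Dropped}\label{s:failure}

In this section $K=1$, and ties in distance are broken by a fixed order on the labels. To say that a task \emph{needs $Q$ comparisons} on a family means the following: every randomized algorithm that performs it on all members makes at least $Q$ comparisons, in expectation, on some member.

\begin{thm}\label{t:lower}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] Let $D_0,B_0$ be positive integers with $6/\gamma\le D_0B_0\le\gamma n/6$. Expected $0$-recall $\gamma$ needs $\gamma^2nD_0B_0/54$ comparisons on $n$-point Euclidean sets of dimension $D_0+O(\log n)$ with integer coordinates of $O(B_0\log n)$ bits.
\item[(b)] Let $n\ge42/\gamma^2$. Expected $0$-recall $\gamma$ needs $\Omega(\gamma^3n^2)$ comparisons on $n$-point sets under the sup norm, in dimension $2\lceil\log_2n\rceil$, with coordinates in $\{-2,0,2,3\}$.
\item[(c)] Finding a nearest neighbor of every point, with probability at least $1/2$, needs $\Omega(n^2)$ comparisons on $n$-point Euclidean sets of dimension $O(\log n)$ with integer coordinates of $O(\log n)$ bits.
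\end{enumerate}
\end{thm}

\textbf{Remark: } Part (a) gives the lower bound quoted in the introduction. With $D_0=1$ and $B_0=\lfloor\gamma n/6\rfloor$, it shows that Euclidean data of logarithmic dimension and unbounded precision need quadratically many comparisons. Its construction adapts the idea of the three-dimensional example in \cite{klmz}. Part (b) places the familiar nearly uniform metric in the sup norm; it shows that few bits per point are no substitute for low rank. Part (c) shows that the loss $\eta$ in Theorem \ref{t:main} cannot be removed.

\subsection{Hidden partners}

\begin{lem}\label{l:hidden}
Partition $S$ into $X$ and $Y$, where $m:=|Y|$ satisfies $6/\gamma\le m\le\gamma n/6$. Suppose each map $\pi:X\to Y$ determines a metric on $S$ such that:
\begin{enumerate}
\item[(i)] $\pi(x)$ is the unique nearest neighbor of $x$, for every $x\in X$;
\item[(ii)] changing a single value $\pi(x)$ from $y$ to $y'$ affects only comparisons that involve $x$ and at least one of $y,y'$.
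\end{enumerate}
Then expected $0$-recall $\gamma$ needs $\gamma^2nm/54$ comparisons on this family.
\end{lem}

\begin{proof}
Choose $\pi$ uniformly. Let $Q$ be the number of comparisons made, let $Q_x$ be the number involving $x$, and put $t:=\gamma m/6$.

Fix $x\in X$, the coins of the algorithm, and $\pi$ on $X\setminus\{x\}$. Simulate the algorithm, answering each comparison as if $\pi(x)$ were not among its three points. By (ii) these answers are well defined. Mark the points of $Y$ that occur in the first $\lfloor t\rfloor$ comparisons involving $x$. If the simulation halts, also mark the friend it returns for $x$. At most $2t+1$ points are marked.

If $\pi(x)$ is unmarked and $Q_x\le t$, then the real run coincides with the simulation, and returns a wrong friend for $x$. So the friend of $x$ is correct with probability at most $\E[Q_x]/t+(2t+1)/m$. Since $\sum_xQ_x\le3Q$,
\[
\gamma\le\frac mn+\frac{3\E[Q]}{nt}+\frac{2t+1}m\le\frac{2\gamma}3+\frac{3\E[Q]}{nt}.
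\]
Hence $\E[Q]\ge\gamma nt/9$.
\end{proof}

\subsection{Embedding in Euclidean space}
Let $\kappa_i$ be the integer obtained by reading the binary digits of $i$ in base $3$. This sequence is increasing, and $1\le\kappa_i\le i^2$. It contains no three-term arithmetic progression, since adding two of its terms involves no carries. So for fixed $i$ the numbers $|\kappa_i-\kappa_j|$ are distinct.

\begin{lem}\label{l:embed}
Partition $S$ into nonempty sets $X$ and $Y$, and fix positive integers $e$ and $R$. To any vectors $p_x\in\Z^e$ $(x\in X)$ and distinct vectors $q_y\in\Z^e$ $(y\in Y)$, all of length at most $R$, one can assign a Euclidean embedding of $S$, of dimension $e+O(\log n)$ and with integer coordinates of $O(\log(nR))$ bits, such that:
\begin{enumerate}
\item[(i)] every point is strictly closer to the members of $Y$ than to the other members of $X$;
\item[(ii)] the order in which a point ranks $X$ does not depend on the given vectors;
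\item[(iii)] $x\in X$ is strictly closer to $y$ than to $y'$ whenever $\ip{p_x}{q_y}<\ip{p_x}{q_{y'}}$;
\item[(iv)] the distance between $y,y'\in Y$ is $|q_y-q_{y'}|$.
\end{enumerate}
\end{lem}

\begin{proof}
Identify $X$ with $[|X|]$, and put $\ell:=\lceil36\ln n\rceil$. Fix vectors $\sigma_x\in\{\pm1\}^\ell$, any two of which differ in at least $\ell/3$ coordinates. They exist because a random pair fails with probability at most $\exp(-\ell/18)\le n^{-2}$. Put $c_x:=(n^2\sigma_x,\kappa_x)$. Since $\kappa_x<n^2$, for $x'\ne x$ we have
\[
0<|c_x|^2<n^4(\ell+1)\le\tfrac43n^4\ell\le|c_x-c_{x'}|^2.
\]
The numbers $|c_x|^2$ are distinct modulo $n^4$. So are the numbers $|c_x-c_{x'}|^2$, for fixed $x$.

Send $x\in X$ to $(3R^3c_x,\,-R^2p_x)$, and $y\in Y$ to $(0,q_y)$. The first block contributes a multiple of $9R^6$ to each squared distance, and the second contributes at most $4R^6$. So the first block decides every comparison in which it gives no tie. This proves (i) and (ii). The squared distance from $x$ to $y$ is $2R^2\ip{p_x}{q_y}+|q_y|^2$ plus a term depending only on $x$. Since $|q_y|^2\le R^2$, this proves (iii). Property (iv) is clear.
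\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\subsubsection{Dimension and precision}
Let $Y:=[B_0]\times[D_0]$, $m:=D_0B_0$ and $W:=4m^2$. For $y=(j,g)$ and $\pi(x)=(j_*,g_*)$, define vectors in $\Z^{D_0+3}$ by
\[
q_y:=W^j\,(g,\ gj,\ gj^2,\ \mathbf e_g),\qquad
p_x:=(1+3D_0j_*^2,\ -6D_0j_*,\ 3D_0,\ -2D_0\mathbf e_{g_*}),
\]
where $\mathbf e_g$ is a standard basis vector of $\R^{D_0}$. Then
\[
\ip{p_x}{q_y}=W^j\Big[g\big(1+3D_0(j-j_*)^2\big)-2D_0\one\{g=g_*\}\Big].
\]
The bracket is negative at $y=\pi(x)$. On $Y\setminus\{\pi(x)\}$ it lies in $[1,W)$, and it is strictly increasing in $g$ for fixed $j$. In the embedding of Lemma \ref{l:embed}, therefore, $x$ ranks $\pi(x)$ first and the rest of $Y$ lexicographically. Nothing else in the ranking system depends on $\pi$. All the vectors have length at most some $R=n^{O(B_0)}$, chosen independently of $\pi$. Lemma \ref{l:hidden} gives (a).

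\subsubsection{The sup norm}
Let $|Y|=\lfloor\gamma n/6\rfloor\ge6/\gamma$ and $\ell:=\lceil\log_2n\rceil$. Choose distinct $\rho_y\in\{0,1\}^\ell$ and distinct $\sigma_x\in\{\pm1\}^\ell$. Send $y$ to $(3\rho_y,0)$ and $x$ to $(3\rho_{\pi(x)},2\sigma_x)$. Distances within $X$ equal $4$, the distance from $x$ to $\pi(x)$ equals $2$, and all other distances equal $3$. Lemma \ref{l:hidden} gives (b).

\subsubsection{A single hidden arc}
Let $Y:=[\lfloor n/2\rfloor]$, and choose $(x_*,y_*)\in X\times Y$ uniformly. Apply Lemma \ref{l:embed} with $R=3n^2$ and
\[
q_y:=(2\kappa_y,\ \one\{y=y_*\}),\qquad p_x:=(1,\ -2n^2\one\{x=x_*\}).
\]
Squared distances within $Y$ equal $4(\kappa_y-\kappa_{y'})^2$ plus $0$ or $1$, so the rankings by points of $Y$ do not depend on $y_*$. Also $\ip{p_x}{q_y}=2\kappa_y$, except at $(x_*,y_*)$, where it is negative. So the ranking system is obtained from one fixed system by moving $y_*$ to the top of the list of $x_*$.

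Fix the coins, put $t:=\lfloor n^2/32\rfloor$, and simulate the algorithm on the fixed system. Mark the arcs $(x,y)$ and $(x,z)$ whenever one of the first $t$ comparisons asks $x$ about $y$ and $z$. Mark also the $n$ arcs returned, if it halts. If $(x_*,y_*)$ is unmarked, then the real run either makes more than $t$ comparisons or misses that arc. Its number $Q$ of comparisons therefore satisfies
\[
\frac12\le\frac{\E[Q]}t+\frac{2t+n}{|X||Y|}=\frac{\E[Q]}t+\frac14+o(1).
\]
This gives (c). \qed

\section{Candidate Halving on a Low-Rank Matrix}\label{s:halving}

Throughout this section the hypotheses of Theorem \ref{t:main} are in force.

\subsection{Rounding to a grid}
Let $\widetilde M$ be the approximating matrix of rank at most $d$. By Lemma \ref{l:spanner}, there are at most $d$ rows of $\widetilde M$ of which every row is a combination with coefficients in $[-1,1]$. Let $u_x$ list the coefficients for row $x$, and let $v_y$ list the entries of the chosen rows in column $y$, padding both with zeros. Then
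\[
\widetilde M_{xy}=\ip{u_x}{v_y},\qquad u_x,v_y\in[-1,1]^d.
\]
Put
\[
\beta:=\frac\tau{n^2},\qquad
\delta:=\frac1{\lceil2d/\beta\rceil},\qquad
G:=\delta\Z^d\cap[-1,1]^d,\qquad
\Lambda:=K+d\log_2\Big(1+\frac{2n}\delta\Big).
\]
Note that
\begin{equation}\label{e:sizes}
\ln n\le\ln|G|=O(dL),\qquad \log_2n\le\Lambda=K+O(dL).
\end{equation}
Let $w_y$ be a point of $G$ nearest to $v_y$. Then $|\ip{u_x}{w_y}-M_{xy}|\le d\delta/2+\beta/4\le\beta/2$. Hence, for all $x,y,z$,
\begin{equation}\label{e:round}
\big|\ip{u_x}{w_y-w_z}-(M_{xy}-M_{xz})\big|\le\beta.
\end{equation}
The algorithm knows $G$, but knows none of the vectors $u_x$ and $w_y$.

\subsection{What one sorted list reveals}\label{s:list}

\begin{defn}
Let $a_1,\dots,a_m$ be a sequence in $G$, with $0\le m<n$. For $K\le j\le m$, let $\|\cdot\|_j$ be the norm whose unit ball is the Minkowski sum
\[
Z_j:=[-\delta,\delta]^d+\sum_{i=K}^{j-1}[-1,1]\,(a_{i+1}-a_i).
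\]
For $0\le j\le m$, the \textbf{misfit} of a vector $v$ at position $j$ is
\[
\psi_j(v):=\begin{cases}1&\text{if }j<K,\\ \min\{1,\|v-a_j\|_j\}&\text{if }j\ge K.\end{cases}
\]
\end{defn}

The function $\psi_j$ depends only on $a_1,\dots,a_j$. The first lemma says that a sequence has small total misfit against its own past. The second says that a point with misfit less than $1$ cannot much improve on the first $K$ entries of a sorted list.

\begin{lem}\label{l:volume}
Every such sequence satisfies $\sum_{j=0}^{m-1}\psi_j(a_{j+1})\le\Lambda$.
\end{lem}

\begin{proof}
The terms with $j<K$ contribute at most $K$, so assume $m>K$. Let $K\le j<m$ and $g:=a_{j+1}-a_j$, so that $Z_{j+1}=Z_j+[-1,1]g$. Suppose $g\ne0$. Measured in multiples of $g$, every chord of $Z_j$ parallel to $g$ has length at most $2/\|g\|_j$, and it gains length $2$ in $Z_{j+1}$. By Fubini's theorem,
\[
\vol Z_{j+1}\ge(1+\|g\|_j)\vol Z_j\ge2^{\psi_j(a_{j+1})}\vol Z_j,
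\]
where we used $1+c\ge2^c$ for $c\in[0,1]$. This also holds when $g=0$. Finally $Z_K=[-\delta,\delta]^d$ and $Z_m\subseteq[-\delta-2n,\delta+2n]^d$. So the terms with $j\ge K$ sum to at most $d\log_2(1+2n/\delta)$.
\end{proof}

\begin{lem}\label{l:infer}
Let $z_1,\dots,z_m\in S\setminus\{x\}$ be listed in the order in which $x$ ranks them, and take $a_i:=w_{z_i}$. Suppose $\psi_j(w_y)<1$ for some $y\in S$ and some $j$. Then $m\ge K$, and
\[
M_{xz_K}\le M_{xy}+n\beta.
\]
\end{lem}

\begin{proof}
The hypothesis implies $K\le j\le m$ and $w_y-a_j\in Z_j$. The values $M_{xz_i}$ are nondecreasing, so \eqref{e:round} gives
$|\ip{u_x}{a_{i+1}-a_i}|\le M_{xz_{i+1}}-M_{xz_i}+\beta$.
Summing over $K\le i<j$, and using $d\delta\le\beta$ for the cube, we obtain
\[
|\ip{u_x}v|\le M_{xz_j}-M_{xz_K}+(j-K+1)\beta\qquad\text{for all }v\in Z_j.
\]
By \eqref{e:round} again,
\[
M_{xy}\ge M_{xz_j}+\ip{u_x}{w_y-a_j}-\beta\ge M_{xz_K}-(j-K+2)\beta,
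\]
and $j-K+2\le n$.
\end{proof}

\subsection{One round of candidate halving}\label{s:round}

\subsubsection{Goal}
A round starts with an integer $s$, where $4K\le s\le2n$, and a set $E$ of at most $ns$ arcs between distinct points, in which every point has out-degree at least $K$. It returns a subset $E'$ of at most $ns/2$ arcs with the same degree property.

The \textbf{targets} are the $nK$ arcs from each $x$ to its $K$ most preferred out-neighbors in $E$. A target $(x,y)$ is \textbf{lost} if it is not in $E'$ and, moreover, $x$ has fewer than $K$ out-neighbors $z$ in $E'$ with $M_{xz}\le M_{xy}+n\beta$. We want few targets to be lost.

We can draw a uniformly random target with an expected $O(s)$ comparisons. Choose $x$ uniformly, find its $K$ best out-neighbors by linear-time selection \cite{bfprt}, and choose one of them uniformly.

\subsubsection{Parameters}
Set
\[
\eps:=\frac\eta{7\log_2n},\qquad\alpha:=\frac\eps{16(d+1)},
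\]
\[
k:=\Big\lceil\frac{n\Lambda}{s\alpha\eps}\Big\rceil,\qquad
t:=\Big\lceil\frac3\alpha\ln\frac{2n|G|}\eps\Big\rceil,\qquad
N:=\Big\lceil\frac{6k\ln|G|}{\eps^2}\Big\rceil.
\]
Partition $E$ into as few \textbf{bundles} as possible, each consisting of at most $s$ arcs with a common head. There are at most $n+|E|/s\le2n$ bundles. Write $y_b$ for the head of bundle $b$.

\subsubsection{Comparisons}
The round consults the oracle in three steps, with independent random choices.
\begin{enumerate}
\item[1.] \emph{Landmarks.} Draw $k$ independent uniform targets, and let $b_1,\dots,b_k$ be their bundles, called the \emph{sampled} bundles. The \textbf{landmarks} of $x$ are the points $z$ for which the arc $(x,z)$ lies in a sampled bundle. Sort the landmarks of every $x$ by its preferences. For an arc $(x,y)$, its \emph{position} $j(x,y)$ is the number of landmarks of $x$ that $x$ prefers to $y$.
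\item[2.] \emph{Probes.} Pad every bundle with blanks to exactly $s$ items. From every bundle draw $t$ items independently and uniformly. Find the position of each arc drawn, by binary search.
\item[3.] \emph{Test arcs.} Draw $N$ further independent uniform targets.
\end{enumerate}

\subsubsection{Guesses and containers}
The rest of the round uses no comparisons. A \textbf{guess} is a map $\omega:\{y_{b_1},\dots,y_{b_k}\}\to G$. There are at most $|G|^k$ guesses. A guess turns the sorted landmarks of $x$ into a sequence in $G$; write $\psi^\omega_{x,j}$ for its misfit functions.

Call $v\in G$ \emph{plausible} for a bundle $b$, under $\omega$, if
\begin{equation}\label{e:plausible}
\frac1t\sum\psi^\omega_{x,j(x,y_b)}(v)\le2\alpha,
\end{equation}
where the sum runs, with multiplicity, over the arcs $(x,y_b)$ drawn from $b$ in Step 2. An arc $(x,y_b)$ of $b$ is \emph{dismissed} under $\omega$ if there is an index $j$ such that $\psi^\omega_{x,j}(v)<1$ for every $v$ plausible for $b$. This condition does not refer to the position of the arc, so it can be checked for arcs that were never probed. It holds vacuously if no vector is plausible.

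The \textbf{container} $C^\omega$ is the set of arcs of $E$ not dismissed under $\omega$. It is \emph{small} if $|C^\omega|\le\eps ns/2$.

\subsubsection{Update}
Start with $U=\varnothing$. As long as some small container has at least $2\eps N$ test arcs outside $U$, counted with multiplicity, add all of its arcs to $U$. This happens at most $1/(2\eps)$ times, so $|U|\le ns/4$.

For every $x$ choose $K$ arcs of $E$ leaving $x$, including those to its first $K$ landmarks (to all its landmarks, if it has fewer). Let $E'$ consist of these arcs and $U$. Then all out-degrees are at least $K$, and
\[
|E'|\le ns/4+nK\le ns/2.
\]

\subsection{Analysis of one round}
The \emph{true guess} is the map $y\mapsto w_y$. We mark objects belonging to it with a star. Define the \emph{load} of $v\in G$ on a bundle $b$ by
\[
\Psi_b(v):=\frac1s\sum_{(x,y_b)\in b}\psi^*_{x,j(x,y_b)}(v).
\]
Loads are determined by Step 1. Call $b$ \emph{atypical} if it is not sampled and $\Psi_b(w_{y_b})>\alpha$.

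\begin{lem}\label{l:atypical}
The expected fraction of targets that lie in atypical bundles is at most $\eps$.
\end{lem}

\textbf{Remark: } This is the reason for drawing landmarks through targets. Uniformly chosen bundles could miss a small group of heads that receives most of the targets.

\begin{proof}
Let $b_0$ be the bundle of one more independent uniform target. We must show that $b_0$ is atypical with probability at most $\eps$. For $0\le i\le k$, set $X_i:=0$ if $b_i$ occurs more than once among $b_0,\dots,b_k$. Otherwise let $X_i$ be the load of $w_{y_{b_i}}$ on $b_i$, computed as though the other $k$ bundles were the sampled ones. By symmetry the $X_i$ have equal expectations.

Fix $x$, and sort the landmarks that $x$ would have if all $k+1$ bundles were sampled. Let $a_1,\dots,a_m$ be their true vectors, with misfit functions $\psi_j$. Suppose $b_i$ occurs only once and contains an arc from $x$, and let its head occupy place $j+1$ in this list. Since each arc lies in a single bundle, omitting $b_i$ deletes exactly this entry. The arc then has position $j$, and the first $j$ entries are unchanged. So it contributes $\psi_j(a_{j+1})$ to $sX_i$.

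Different such $i$ give different places. By Lemma \ref{l:volume}, the arcs from $x$ contribute at most $\Lambda$ to $s\sum_iX_i$. Summing over $x$ gives
\[
\E[X_0]\le\frac{n\Lambda}{s(k+1)}\le\alpha\eps.
\]
The bundle $b_0$ is atypical exactly when $X_0>\alpha$, so Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{l:container}
With probability at least $1-\eps$, both of the following hold.
\begin{enumerate}
\item[(a)] For every bundle $b$, every $v\in G$ with $\Psi_b(v)\le\alpha$ is plausible for $b$ under the true guess.
\item[(b)] The container $C^*$ is small.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on Step 1, and work under the true guess. The left side of \eqref{e:plausible} is an average of $t$ independent variables in $[0,1]$ with mean $\Psi_b(v)$, a blank counting as $0$. There are at most $2n|G|$ pairs $(b,v)$. By Lemma \ref{l:chernoff}, outside an event of probability at most $2n|G|e^{-\alpha t/3}\le\eps$, statement (a) holds and every plausible vector has load at most $4\alpha$. We deduce (b) from the latter fact.

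Fix a bundle $b$, and let $V$ be its set of plausible vectors. If $V$ is empty, all arcs of $b$ are dismissed. Otherwise apply Lemma \ref{l:spanner} to $\{(v,1):v\in V\}$. This gives $f_1,\dots,f_h\in V$, with $1\le h\le d+1$, such that every $v\in V$ can be written as
\[
v=\sum_ic_if_i,\qquad\sum_ic_i=1,\qquad|c_i|\le1.
\]
Let $(x,y_b)\in b$ have position $j$, and suppose that
\begin{equation}\label{e:fit}
\sum_{i=1}^h\psi^*_{x,j}(f_i)<1.
\end{equation}
Then $j\ge K$, and no term of this sum is truncated. With $a_j$ and $\|\cdot\|_j$ taken from the list of $x$, every $v\in V$ satisfies
\[
\|v-a_j\|_j=\Big\|\sum_ic_i(f_i-a_j)\Big\|_j\le\sum_i\|f_i-a_j\|_j<1.
\]
So the arc is dismissed. The number of arcs of $b$ violating \eqref{e:fit} is at most the sum of its left side over $b$, which is
\[
s\sum_i\Psi_b(f_i)\le4(d+1)\alpha s=\eps s/4.
\]
There are at most $2n$ bundles, so $|C^*|\le\eps ns/2$.
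\end{proof}

\begin{lem}\label{l:test}
With probability at least $1-\eps$, every small container has fewer than $4\eps nK$ targets outside the final set $U$.
\end{lem}

\begin{proof}
Condition on Steps 1 and 2, which determine all the containers. Consider the sets $C\setminus(C_1\cup\dots\cup C_q)$, where $C,C_1,\dots,C_q$ are containers and $0\le q\le1/(2\eps)$. Their number is at most
\[
|G|^k\big(|G|^k+1\big)^{1/(2\eps)}\le|G|^{2k/\eps}.
\]
Suppose such a set contains at least $4\eps nK$ targets. By Lemma \ref{l:chernoff}, it contains at most $2\eps N$ test arcs with probability at most $e^{-\eps N/2}\le|G|^{-3k/\eps}$. The probability that this happens for some set is at most $|G|^{-k/\eps}\le e^{-1/\eps}\le\eps$.

For a small container $C$, the final set $C\setminus U$ is of the form considered. By the stopping rule it contains fewer than $2\eps N$ test arcs. The lemma follows.
\end{proof}

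\begin{prop}[One round]\label{p:round}
The expected number of lost targets is at most $7\eps nK$. The expected number of comparisons in the round is $O(nd\Lambda\,\eps^{-4}\ln|G|)$.
\end{prop}

\begin{proof}
Suppose the conclusions of Lemmas \ref{l:container} and \ref{l:test} hold. Let $(x,y)$ be a target whose bundle $b$ is not atypical.

If $b$ is sampled, then $y$ is a landmark of $x$. All landmarks of $x$ are out-neighbors of $x$ in $E$, so $y$ is among the first $K$ of them, and $(x,y)\in E'$.

If $b$ is not sampled, then $\Psi_b(w_y)\le\alpha$, so $w_y$ is plausible for $b$ under the true guess. Suppose the arc is dismissed under that guess. Then $\psi^*_{x,j}(w_y)<1$ for some $j$. By Lemma \ref{l:infer}, $x$ has at least $K$ landmarks, and each of the first $K$ satisfies $M_{xz}\le M_{xy}+n\beta$. They are out-neighbors of $x$ in $E'$, so $(x,y)$ is not lost.

Every lost target therefore lies in an atypical bundle or in $C^*\setminus U$. Since $C^*$ is small, the latter set has fewer than $4\eps nK$ targets. Adding the bound of Lemma \ref{l:atypical} and the two failure probabilities, the expected fraction of lost targets is at most $4\eps+\eps+2\eps=7\eps$.

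For the cost, note that $ks\le n\Lambda/(\alpha\eps)+2n=O(nd\Lambda\eps^{-2})$. The landmark lists have total length at most $ks$, so Step 1 costs $O(ks\log n)$ in expectation. Step 2 costs $O(nt\log n)$. Step 3 costs $O(Ns)=O(ks\,\eps^{-2}\ln|G|)$ in expectation. By \eqref{e:sizes}, each is within the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\subsubsection{The full algorithm}
Let $E_0$ consist of all $n(n-1)$ arcs, and let $s$ be the least power of two that is at least $n$. While $s\ge4K$, perform a round and then halve $s$. This gives $E_0\supseteq E_1\supseteq\dots\supseteq E_T$, with $T\le\log_2n$ and $|E_T|<4nK$. Finally let $F(x)$ consist of the $K$ most preferred out-neighbors of $x$ in $E_T$.

\subsubsection{Recall}
Let $g_i(x)$ be the smaller of $K$ and the number of out-neighbors $y$ of $x$ in $E_i$ with
\[
M_{xy}\le\theta_x+in\beta.
\]
Then $g_0(x)=K$. The $g_i(x)$ most preferred out-neighbors of $x$ in $E_i$ satisfy this inequality, and the arcs to them are targets in the next round. If one of these arcs is neither in $E_{i+1}$ nor lost, then $g_{i+1}(x)=K$ by the definition of a lost target. Otherwise each of them is in $E_{i+1}$ or is lost. In both cases $g_i(x)-g_{i+1}(x)$ is at most the number of lost targets leaving $x$. Proposition \ref{p:round}, applied conditionally on $E_i$, now gives
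\[
\E\Big[\sum_xg_T(x)\Big]\ge(1-7\eps T)\,nK\ge(1-\eta)\,nK.
\]
Since $Tn\beta\le\tau$, at least $g_T(x)$ members of $F(x)$ count toward the $\tau$-recall.

\subsubsection{Work estimate}
The final selection costs $O(nK)$ comparisons. By Proposition \ref{p:round} and \eqref{e:sizes}, the rounds cost in expectation
\[
O\Big(\log n\cdot nd\,(K+dL)\cdot dL\cdot\frac{\log^4n}{\eta^4}\Big),
\]
which is \eqref{e:main}. \qed

\section{Conclusions and Future Work}

For a dissimilarity of low rank and bounded precision, a ranking oracle reveals almost all of the $K$-nearest neighbor graph after near-linearly many questions. The friend-of-a-friend principle plays no part in the proof. The lower bounds show that quadratic cost can return if we drop the bound on rank, drop the bound on precision, or demand every arc.

For Euclidean data the cost per point lies between about $DB$ and about $D^3B^2$, up to logarithmic factors. Lemma \ref{l:volume} accounts for one factor $DB$ of the upper bound. The spanner in Lemma \ref{l:container} adds a factor $D$, and the number of guesses adds another $DB$. We do not know whether either addition is necessary.

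The main open problem is computational. Can a bound like \eqref{e:main} be reached in time polynomial in $n$ and $d$? Even a running time well above $n^2$ could be useful when the comparisons come from people or from experiments.

Finally, the $\ell_1$ norm is not settled here. On coordinates of $B$ bits its matrix can have rank exponential in $B$. It would be interesting to know whether it behaves like the Euclidean norm or like the sup norm.

\appendix
\section{Supporting Estimates}

The first lemma is the maximal determinant argument behind Auerbach bases, in the form used by Awerbuch and Kleinberg \cite{ak}.

\begin{lem}[Barycentric spanner]\label{l:spanner}
Let $V$ be a finite set of real vectors whose span has dimension $h$. There are $f_1,\dots,f_h\in V$ such that every $v\in V$ equals $\sum_ic_if_i$ with all $|c_i|\le1$.
\end{lem}

\begin{proof}
Identify the span with $\R^h$, and choose $f_1,\dots,f_h\in V$ to maximize the absolute value of their determinant. By Cramer's rule, $|c_i|$ is the ratio of another such absolute determinant to the maximal one.
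\end{proof}

The second is the usual multiplicative Chernoff bound; see \cite[Ch.~1]{dp}.

\begin{lem}\label{l:chernoff}
Let $\bar X$ be the average of $t$ independent variables in $[0,1]$ with common mean $\mu$, and let $\alpha>0$. If $\mu\le\alpha$, then $\Pr[\bar X\ge2\alpha]\le e^{-\alpha t/3}$. If $\mu\ge4\alpha$, then $\Pr[\bar X\le2\alpha]\le e^{-\alpha t/2}$.
\end{lem}

\end{document}
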